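# TIGHT BOUNDS FOR ON-LINE BIN PACKING WITH GENERAL COST STRUCTURES AND LIMITED COST INFORMATION

Claude

*Autonomous unpublished manuscript*

We study bin packing when the cost of a bin is a monotone and concave function of the number of items it contains. Anily, Bramel and Simchi-Levi showed that a heuristic that may sort the items can stay within a factor of 1.75 of the optimum without knowing this function. We show that no constant factor is possible when the items must be packed on-line and the function is unknown. On lists of at most $n$ items, the best absolute performance ratio is $(1+o(1))\ln\ln n/\ln\ln\ln n$, with or without randomization. More generally, suppose that the heuristic receives $b$ bits that depend on the cost function but not on the list, and let $x=(\log_2 n)/(b+1)$. The best ratio is then $(1+o(1))\ln x/\ln\ln x$ as $x\to\infty$, and it is bounded exactly when $x$ is bounded. The lower bound persists if the heuristic's bins are enlarged by any fixed factor. In addition, every on-line heuristic that ignores the cost function has an infinite asymptotic performance ratio for some fixed concave cost.

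---

In the bin packing problem with general cost structures, items with sizes in $(0,1]$ are placed in bins of capacity 1, and a bin with $q$ items costs $f(q)$, where $f$ is monotone and concave. The model is due to Anily, Bramel and Simchi-Levi (1994). Their main finding is that one packing serves all such functions at once: **next-fit increasing** never consults $f$, yet its cost is at most 1.75 times the optimum.

That heuristic begins by sorting the list. The same authors report that the on-line rules **next-fit**, **first-fit** and **best-fit** have no finite performance ratio. They also state a lower bound of 4/3 for any heuristic that has no information about $f$. These results suggest two questions. Is the failure of the three on-line rules a defect of those rules, or is it unavoidable? If it is unavoidable, how much must be known about $f$ to remove it?

In this paper we answer both questions. The failure is unavoidable, and on the order of $\log n$ bits about $f$ are necessary and sufficient for a constant ratio on lists of at most $n$ items. For smaller amounts of information we determine the growth of the best ratio, including its leading constant.

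Sections 1 and 2 describe the model and the notation, and Section 3 reviews earlier work. Section 4 collects three elementary properties. In Section 5 we construct the lists that yield the lower bounds. In Section 6 we give a deterministic heuristic whose ratio matches them. Section 7 treats items that contribute unequally to the cost and closes with some open questions.

## 1. THE MODEL AND MOTIVATION

A list $L=(w_1,w_2,\ldots)$ is a finite, nonempty sequence of sizes in $(0,1]$, and $|L|$ is its length. Let $\mathcal F$ be the set of nondecreasing concave functions on the nonnegative integers with $f(0)=0$ and $f(1)=1$. A packing partitions the items into bins of total size at most 1. Its cost is the sum of $f(|X|)$ over its bins $X$.

An *on-line rule* assigns each item permanently to a bin before seeing the next item, and without knowing whether there is one. Any number of bins may be kept open. Thus, the packing of a prefix of $L$ is the restriction of the packing of $L$ to that prefix.

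The quality control application of Anily, Bramel and Simchi-Levi shows how on-line packing and ignorance of $f$ can occur together. A box is returned if any of its items fails a test, and each item passes independently with probability $p$. A box of $q$ items therefore has expected cost proportional to $1-p^q$. The producer may have to box the items as they leave the line, while $p$ becomes known only after the client has tested them.

## 2. NOTATION AND DEFINITIONS

We write $Z_f^*(L)$ for the optimal cost and $Z_f^{\mathbf H}(L)$ for the cost incurred by a heuristic $\mathbf H$. If $\mathbf H$ is randomized, the latter is an expectation, and $f$ and $L$ are chosen without seeing the random choices. The *asymptotic performance ratio* is

$$R_f^{\mathbf H}(\infty)=\lim_{N\to\infty}\ \sup\{Z_f^{\mathbf H}(L)/Z_f^*(L): Z_f^*(L)\ge N\}.$$

A *deterministic $b$-bit heuristic* consists of a map that assigns to each $f\in\mathcal F$ a message in $\{0,1\}^b$, together with one on-line rule for each message. The message does not depend on the list. A *randomized $b$-bit heuristic* is a probability distribution over deterministic ones. We impose no limit on computation. When $b=0$, the heuristic has no information about $f$.

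The *absolute performance ratio on lists of at most $n$ items* is

$$R^{\mathbf H}_n=\sup\{Z_f^{\mathbf H}(L)/Z_f^*(L): f\in\mathcal F,\ |L|\le n\}.$$

Let $R(n,b)$ be the infimum of $R_n^{\mathbf H}$ over deterministic $b$-bit heuristics, which may depend on $n$. Let $\bar R(n,b)$ be the infimum over randomized ones, so that $\bar R(n,b)\le R(n,b)$. Throughout,

$$x=\frac{\log_2 n}{b+1},\qquad \varphi(x)=\frac{\ln x}{\ln\ln x},$$

where $\varphi$ is used only for large arguments.

The *flat* cost functions are $f_k(q)=\min\{q,k\}$ for integers $k\ge1$. We extend every cost function to $[0,\infty)$ by linear interpolation. Multiplying a cost function by a positive constant changes no ratio, so we sometimes work with a function $g$ that has not been normalized to $g(1)=1$.

## 3. BRIEF OVERVIEW OF EARLIER RESULTS

Epstein and Levin (2012) lowered the asymptotic ratio attainable off-line without knowledge of $f$ from $1.691\ldots$ to 1.5. For known $f$, they gave an asymptotic fully polynomial approximation scheme. Jaykrishnan and Levin (2024) gave an asymptotic scheme for monotone costs that need not be concave. If the cost is instead a concave function of the total *size* in a bin, first-fit already has absolute ratio 2 (Li and Chen 2006).

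For on-line heuristics in general, the only earlier lower bounds we know of in the present model are constants. The largest are inherited from the classical case $f=f_1$. They are 5/3 for the deterministic absolute ratio (see Balogh et al. 2019) and about 1.5427 for the asymptotic ratio (Balogh et al. 2021). Table I places our results beside the earlier ones.

**Table I.** Performance Ratios for General Cost Structures

| Heuristic | Information about $f$ | Ratio | Reference |
|---|---|---|---|
| Next-fit increasing | None | $\le1.75$ absolute | Anily et al. |
| Any | None | $\ge4/3$ asymptotic | Anily et al. |
| MatchHalf (off-line) | None | $1.5$ asymptotic | Epstein and Levin |
| Next-fit, first-fit, best-fit | None | Unbounded | Anily et al. |
| Any on-line | None | Infinite asymptotic ratio for some $f$ | Theorem 2 |
| Best on-line | $b$ bits | $(1+o(1))\varphi(x)$ absolute, as $x\to\infty$ | Theorems 1 and 3 |
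| Best on-line | Complete | $\le18$ absolute | Theorem 3 |

Unknown concave costs have been studied in network design, off-line by Goel and Estrin (2005) and on-line by Gupta et al. (2017). Boyar et al. (2016) study classical on-line bin packing with advice. Their advice describes the list, whereas ours describes the objective.

Several of our tools are borrowed.

- The reduction to flat functions is that of Anily, Bramel and Simchi-Levi.
- Stopping a fixed list at an unknown point is the classical method for on-line lower bounds (Yao 1980).
- Repeatedly releasing items with geometrically increasing lifetimes follows Azar and Vainstein (2019). Their items depart and free their space. Ours never depart, and lifetimes are simulated through the sizes and the cost function.
- Using independent copies of an instance to defeat a short message is standard in advice complexity (see Mikkelsen 2016).
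- Our heuristic separates items by size, as in Lee and Lee (1985). It also groups the scales on which $f$ changes by a bounded factor, as is customary in network design (see Gupta et al.).

## 4. PRELIMINARIES

We begin with two lower bounds on the optimal cost. For a set $S$ of items, let

$$W_f(S)=\sum_{i\in S}w_i\,f(1/w_i).$$

In particular, item $i$ contributes $\min\{1,kw_i\}$ to $W_{f_k}$.

**Property 1.** *For all $L$ and $f\in\mathcal F$, we have $Z_f^*(L)\ge f(|L|)$ and $Z_f^*(L)\ge W_f(L)$.*

**Proof.** A concave function with $f(0)=0$ is subadditive, which gives the first bound. For a feasible bin $X$, put probability $w_i$ on the point $1/w_i$ for each $i\in X$, and put the remaining probability on 0. The mean is $|X|$, so Jensen's inequality gives $W_f(X)\le f(|X|)$. Sum over the bins of an optimal packing. ∎

**Property 2.** *For every integer $N\ge1$, each $f\in\mathcal F$ agrees on $[0,N]$ with a nonnegative combination of $f_1,\ldots,f_N$.*

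**Proof.** Let $\Delta_k=f(k)-f(k-1)$. Use the coefficient $\Delta_k-\Delta_{k+1}$ for $k<N$, and $\Delta_N$ for $k=N$. ∎

Recall that first-fit puts each item in the earliest bin that has room for it.

**Property 3.** *First-fit leaves at most one nonempty bin with content at most 1/2.*

**Proof.** If there were two, the first item of the later bin would have fitted in the earlier one. ∎

## 5. LOWER BOUNDS FOR ALL ON-LINE HEURISTICS

In this section the heuristic may use bins of capacity $C$, where $C\ge1$ is a fixed integer. The optimum still uses bins of capacity 1. We prove the following two results.

**Theorem 1.** *For every $\delta>0$ there is an $x_0=x_0(\delta,C)$ such that, whenever $x\ge x_0$, every randomized $b$-bit heuristic $\mathbf H$ satisfies*

$$R_n^{\mathbf H}\ge(1-\delta)\varphi(x).$$

**Theorem 2.** *Consider any countable family of on-line heuristics, possibly randomized, that use no information about the cost function. There is a single $f\in\mathcal F$ such that $R_f^{\mathbf H}(\infty)=\infty$ for every $\mathbf H$ in the family.*

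### 5.1. The Lists

The list is issued in steps. If it stops at step $t$, it is evaluated with a flat function $f_{k_t}$, where $k_t$ grows rapidly with $t$. A batch of items then matters until $k_t$ far exceeds its cardinality, and is almost free afterwards. This allows us to give each batch a lifetime. At each step we issue $d$ batches with very different lifetimes. The batches that still matter always fit in one bin, but an on-line packing must usually spread them over nearly $d$ bins or more.

Fix integers $d\ge2$ and $M\ge1$, and a number $\varepsilon\le1/10$ whose reciprocal is a positive integer. We call $M$ the *scale*. Define

$$B=\frac{Cd}{\varepsilon^2},\qquad T_j=B^{j-1}\ \ (1\le j\le d),\qquad T=T_d,\qquad Q=\frac{4d^2T}{\varepsilon},\qquad k_c=MQ^c .$$

At each step $t=1,\ldots,T$ we issue batches $(t,1),\ldots,(t,d)$. Batch $(t,j)$ has *deadline* $c=t+T_j-1$ and consists of

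$$2dk_c\,\frac{T}{T_j}\quad\text{items, each of size}\quad\frac1{2d^2Tk_c}.$$

It therefore has at least $2dk_c$ items and total size $1/(dT_j)$. Let $L_t$ be the list issued in steps $1,\ldots,t$.

**Lemma 1.** *The list $L_t$ has a packing $P_t$ into at most $T$ unit bins in which all but at most $\varepsilon k_t$ items share one bin. In particular, $P_t$ costs at most $(1+\varepsilon)k_t$ under $f_{k_t}$. Moreover, $k_t\le|L_t|\le\varepsilon MQ^{2T}$.*

**Proof.** For each $j$, at most $T_j$ batches $(u,j)$ with $u\le t$ have deadline at least $t$. Summed over $j$, these batches have total size at most 1, so we put them in one bin.

At most $d$ batches have a given deadline $c$. Their items number at most $2d^2Tk_c$ and have total size at most 1. We use one further bin for each deadline $c<t$. The number of items with deadline less than $t$ is at most

$$2d^2T\sum_{c=1}^{t-1}k_c\le 4d^2Tk_t/Q=\varepsilon k_t .$$

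All deadlines are less than $2T$, so the same estimate gives $|L_T|\le\varepsilon k_{2T}$. Finally, batch $(t,1)$ alone has more than $k_t$ items. ∎

The next lemma is the main step. It concerns an arbitrary packing of $L_T$, so it applies even to a heuristic that sees all of $L_T$ in advance and is ignorant only of the stopping point.

**Lemma 2.** *Fix any packing of $L_T$ into bins of capacity $C$. Let $z_t$ be the cost under $f_{k_t}$ of its restriction to $L_t$, and let $y_t=\min\{1,z_t/(dk_t)\}$. Then*

$$\frac1T\sum_{t=1}^Ty_t\ge1-4\varepsilon .$$

**Proof.** Call a step $t\in\{1,\ldots,T\}$ *cheap* if $z_t<dk_t$. All other steps have $y_t=1$. Call a cheap step $t$ *regular* if, for every $j$, the window $\{t,\ldots,t+T_j-1\}$ contains at least $\varepsilon T_j$ cheap steps.

We first show that at most $2\varepsilon T$ cheap steps are not regular. Take the earliest such step and cover it by a window, starting there, that violates the condition. Repeat with the earliest such step not yet covered. The chosen windows are disjoint and lie in $\{1,\ldots,2T\}$. In each of them the fraction of cheap steps is less than $\varepsilon$, which gives the bound.

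For the rest of the proof we consider only batches issued at regular steps. Say that a bin *holds* a batch with deadline $c$ if it contains at least $k_c$ items of that batch.

At least half of each batch lies in bins that hold it. To see this, consider batch $(t,j)$ with deadline $c\ge t$. A bin with $q<k_c$ of its items contributes at least $\min\{q,k_t\}\ge qk_t/k_c$ to $z_t$. Since $z_t<dk_t$, such bins together contain fewer than $dk_c$ of its items. The batch has at least $2dk_c$ items.

For a bin $X$ that holds some batch, define its *level* to be the largest $j$ such that it holds a batch $(t,j)$. Say that a bin is *saturated* at step $u$ if it contains at least $k_u$ items of $L_u$. Let $\tau(X)$ be the number of cheap steps at which $X$ is saturated. Fewer than $d$ bins are saturated at any cheap step, so

$$\sum_X\tau(X)\le dT. \tag{1}$$

If $X$ holds $(t,j)$, then it is saturated at every step $u$ from $t$ through the deadline $c$, because $k_u\le k_c$. Since $t$ is regular, we obtain

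$$\tau(X)\ge\varepsilon T_j\quad\text{for every bin $X$ of level } j. \tag{2}$$

Call batch $(t,j)$ *absorbed* if every bin that holds it has level greater than $j$. Let $h$ be the number of absorbed batches. To bound $h$, give an item of size $w$ in bin $X$ the value $w\,\tau(X)$. By (1) and the capacity constraint, the total value of all items is at most $CdT$.

An absorbed batch $(t,j)$ places size at least $1/(2dT_j)$ in bins of level greater than $j$. By (2), these bins have $\tau(X)\ge\varepsilon BT_j$. The batch therefore has value at least $\varepsilon B/(2d)$, and

$$h\le\frac{2Cd^2T}{\varepsilon B}=2\varepsilon dT. \tag{3}$$

Now let $t$ be regular, and let $h_t$ of its $d$ batches be absorbed. A batch $(t,j)$ that is not absorbed is held by a bin of level exactly $j$. These bins are distinct for different $j$, and each is saturated at step $t$. Hence $z_t\ge(d-h_t)k_t$, so $1-y_t\le h_t/d$. Adding the cheap steps that are not regular and using (3), we get

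$$\sum_{t=1}^T(1-y_t)\le2\varepsilon T+h/d\le4\varepsilon T. \qquad ∎$$

### 5.2. The Absolute Performance Ratio

A short message could reveal the stopping point of one such list. We therefore place many copies at different scales, and let a single cost function encode an independent stopping point for each copy.

We use Hoeffding's (1963) inequality in the following form. The average of $s$ independent random variables with values in $[0,1]$ falls more than $\varepsilon$ below its mean with probability at most $e^{-2s\varepsilon^2}$.

**Proof of Theorem 1.** Let $s=(b+1)/\varepsilon^3$. For $i=1,\ldots,s$, let $L^i_1,\ldots,L^i_T$ be the lists of Section 5.1 with scale $M_i=Q^{(2T+1)(i-1)}$. By Lemma 1, each has at most $Q^{(2T+1)s}$ items. This is at most $n$ provided that

$$x\ge\varepsilon^{-3}(2T+1)\log_2Q. \tag{4}$$

Choose $t_1,\ldots,t_s$ independently and uniformly from $\{1,\ldots,T\}$. Put $K_i=M_iQ^{t_i}$ and

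$$g(q)=\sum_{m=1}^sQ^m\min\{q/K_m,1\}.$$

The cost function is $g/g(1)\in\mathcal F$. The list is $L^i_{t_i}$, where $i$ is uniform in $\{1,\ldots,s\}$ and independent of the other choices.

We bound the optimum by evaluating the packing of Lemma 1 under each term of $g$.

- The term $m=i$ contributes at most $(1+\varepsilon)Q^i$.
- There are at most $T$ bins, so the terms $m<i$ contribute at most $2TQ^{i-1}\le\varepsilon Q^i$.
- Since $K_m\ge M_mQ$, the terms $m>i$ contribute at most

$$|L^i_{t_i}|\sum_{m>i}\frac{Q^m}{K_m}\le\varepsilon Q^i\sum_{m>i}Q^{-2T(m-i-1)-1}\le\varepsilon Q^i .$$

Consequently,

$$Z_g^*(L^i_{t_i})\le(1+3\varepsilon)Q^i. \tag{5}$$

Fix a deterministic $b$-bit heuristic. For each message $\mu$, apply Lemma 2 to the packing of $L^i_T$ produced by rule $\mu$, and call the resulting numbers $y^{\mu,i}_t$. The rule is on-line, so its packing of $L^i_{t_i}$ is the restriction of this packing. Under the term $m=i$ alone, its cost is at least $Q^id\,y^{\mu,i}_{t_i}$.

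The message is determined by $t_1,\ldots,t_s$ and does not depend on $i$. By (5), the expected ratio conditional on $t_1,\ldots,t_s$ is therefore at least

$$\frac d{1+3\varepsilon}\,\min_\mu Y_\mu,\qquad\text{where}\quad Y_\mu=\frac1s\sum_{i=1}^sy^{\mu,i}_{t_i}.$$

For fixed $\mu$, the terms of $Y_\mu$ are independent, and each has mean at least $1-4\varepsilon$. Hence

$$\Pr\Big\{\min_\mu Y_\mu<1-5\varepsilon\Big\}\le2^be^{-2(b+1)/\varepsilon}\le\varepsilon .$$

The expected ratio is thus at least $d(1-5\varepsilon)(1-\varepsilon)/(1+3\varepsilon)\ge(1-9\varepsilon)d$.

The distribution of instances does not depend on the heuristic. Averaging over the random choices of a randomized heuristic gives the same bound for it. Thus (4) implies $R_n^{\mathbf H}\ge(1-9\varepsilon)d$.

Finally, fix $\varepsilon$ and $C$. As $d\to\infty$, the logarithm of the right side of (4) is $(1+o(1))d\ln d$. For large $x$, the choice $d=\lfloor(1-\varepsilon)\varphi(x)\rfloor$ has $d\ln d\le(1-\varepsilon)\ln x$, and so satisfies (4). Taking $\varepsilon<\delta/11$ completes the proof. ∎

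When there is no message, the cost functions of the quality control example already force the full bound.

**Corollary 1.** *For $b=0$, Theorem 1 remains true if $\mathcal F$ is replaced by the flat functions alone, or by the functions $(1-p^q)/(1-p)$, $0<p<1$, alone.*

**Proof.** Take $M=1$ and choose $d$ as above. By Lemma 2, some step $t$ has $E[y_t]\ge1-4\varepsilon$. Under $f_{k_t}$, the ratio on $L_t$ is at least $d(1-4\varepsilon)/(1+\varepsilon)$.

For the second family, choose $p$ with $p^{k_t}=\varepsilon$. Then

$$(1-\varepsilon)f_{k_t}(q)/k_t\ \le\ 1-p^q\ \le\ \min\{1,\ q\ln(1/\varepsilon)/k_t\}.$$

Under the cost $1-p^q$, the heuristic pays at least $(1-\varepsilon)(1-4\varepsilon)d$ in expectation. The packing $P_t$ costs at most $1+\varepsilon\ln(1/\varepsilon)$. In both cases it remains only to take $\varepsilon$ small. ∎

### 5.3. The Asymptotic Performance Ratio

**Proof of Theorem 2.** Arrange the family in a sequence $\mathbf H_1,\mathbf H_2,\ldots$ in which every member occurs infinitely often. We construct lists $L^{(i)}$ and integers $A_i$ and $K_i$ in stages.

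At stage $i$, use Section 5.1 with $\varepsilon=1/10$ and $d=i+1$. Write $T^{(i)}$ for the resulting value of $T$, which does not depend on the scale. Set

$$A_i=i+T^{(i)}\sum_{m<i}A_m,\qquad M=2^iA_i\Big(1+\sum_{m<i}|L^{(m)}|\Big).$$

By Lemma 2, there is a step $t$ with $E[y_t]\ge0.6$ for the packing produced by $\mathbf H_i$. Let $L^{(i)}=L_t$ and $K_i=k_t$.

Define

$$g(q)=\sum_{m\ge1}A_m\min\{q/K_m,1\}.$$

The series converges because $A_m/K_m\le2^{-m}$. Let $f=g/g(1)\in\mathcal F$.

Evaluate the packing of $L^{(i)}$ from Lemma 1 under $g$. The terms $m<i$ contribute at most $A_i$, and the term $m=i$ contributes at most $1.1A_i$. Each term $m>i$ contributes at most $|L^{(i)}|A_m/K_m\le2^{-m}$. Hence $Z_g^*(L^{(i)})\le4A_i$.

On the other hand, $\mathbf H_i$ pays at least $0.6(i+1)A_i$ in expectation, so its ratio on $L^{(i)}$ is at least $0.15(i+1)$. Since $|L^{(i)}|\ge K_i$, Property 1 gives $Z_f^*(L^{(i)})\ge A_i/g(1)$, which tends to infinity. Every member of the family equals $\mathbf H_i$ for infinitely many $i$, and the theorem follows. ∎

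There are only countably many finite strings. Theorem 2 therefore also rules out any scheme that selects an on-line rule by a finite description of $f$, however long, if the description must serve for lists of all lengths.

## 6. ANALYSIS OF A MATCHING HEURISTIC

We return to bins of capacity 1 and show that Theorem 1 cannot be improved.

**Theorem 3.** *The following bounds are attained by deterministic on-line heuristics.*

*(a) There is a heuristic $\mathbf H$ that knows neither $f$ nor $n$ and satisfies $R_n^{\mathbf H}\le(1+o(1))\varphi(\log_2n)$ as $n\to\infty$.*

*(b) Let $b\ge1$ and $\ell=\lceil(\lfloor\log_2n\rfloor+1)/b\rceil$. For all positive integers $B$ and $d$ with $B^d\ge\ell$, we have $R(n,b)\le d+2B+15$.*

*(c) If $f$ is known, there is a heuristic whose cost is at most $18Z_f^*(L)$ on every list $L$.*

The letters $B$ and $d$ no longer have the values given to them in Section 5. An item of size $w$ is in *class* $c\ge0$ if $2^{-c-1}<w\le2^{-c}$. We first give a procedure for a bounded range of classes.

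### 6.1. Tree-Fit

Let $I$ be an interval of at most $B^d$ classes. Choose an ordered rooted tree whose leaves are the classes of $I$ in their natural order. All leaves have depth $d$, and every node has at most $B$ children.

Each internal node owns one bin. In that bin it reserves a *compartment* of size $1/B$ for each of its children. Each leaf owns an unlimited supply of bins.

The procedure **tree-fit** moves an arriving item from the root toward the leaf of its class. At each internal node, the item tries the compartment reserved for the next node on its path, and stays there if it fits. An item that reaches its leaf is packed into the bins of that leaf by first-fit.

For an integer $k\ge1$, call class $c$ and its items *small* if $2^c\ge k$, and *large* otherwise. Say that $k$ *splits* $I$ if $I$ contains classes of both kinds.

**Lemma 3.** *Suppose that tree-fit packs a set $S$ of items. Under $f_k$, the bins other than that of the root have total cost at most $(2B+2)W_{f_k}(S)$ if $k$ does not split $I$. If $k$ splits $I$, their total cost is at most*

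$$(2B+2)W_{f_k}(S)+(d-1)f_k(|S|).$$

**Proof.** We divide the nodes other than the root according to the classes in their subtrees.

**Case 1.** (Both kinds of classes.) Such nodes exist only if $k$ splits $I$. They are internal ancestors of the first small class, so there are at most $d-1$ of them. Each owns one bin, of cost at most $f_k(|S|)$.

**Case 2.** (Only large classes.) The cost of these bins is at most the number of large items. A large item has size greater than $1/(2k)$ and contributes more than 1/2 to $W_{f_k}$. The cost is therefore at most twice the contribution of the large items.

**Case 3.** (Only small classes.) Let $V$ be the total size of the small items. They contribute exactly $kV$ to $W_{f_k}(S)$.

Suppose that a node $v$ in this case has a nonempty bin. An item in that bin failed to fit in the compartment reserved for $v$ by its parent. Hence that compartment and the bins of $v$ together contain size greater than $1/B$, and all of this size consists of small items. Each item lies in at most one compartment and in the bins of exactly one node. There are therefore at most $2BV$ such nodes.

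By Property 3, the leaves in this case use at most $2V$ bins beyond their first ones. Thus the bins in this case cost at most $(2B+2)kV$.

Adding the three cases proves the lemma. ∎

### 6.2. Combining the Ranges

Let $0=e_0<e_1<e_2<\cdots$ be integers. *Segment* $j$ consists of the classes $e_{j-1}\le c<e_j$. Each segment has its own bins and is of one of two types. A *tree segment* is packed by tree-fit. A *plain segment* is packed by first-fit and must satisfy

$$f(2^{e_j})\le2f(2^{e_{j-1}}). \tag{6}$$

We must also prevent a short list from using many segments. Say that the $i$th item arrives in *epoch* $j$ if $2^{e_{j-1}}\le i<2^{e_j}$. If its class is at least $e_j$, put it in a *spare bin* kept for epoch $j$. This bin is feasible, because it receives fewer than $2^{e_j}$ items, each of size at most $2^{-e_j}$. Otherwise, send the item to the segment containing its class, which has index at most $j$.

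**Lemma 4.** *Let $J$ be the epoch of the last item of $L$. Suppose that the trees of segments $1,\ldots,J$ have parameters at most $B$ and $d$, where $B,d\ge1$. Let $F_j=f(\min\{2^{e_j},|L|\})$. Then the packing above costs at most*

$$(d+2B+1)Z_f^*(L)+2\sum_{j=1}^JF_j .$$

**Proof.** Only segments and spare bins with index at most $J$ are used. The spare bin of epoch $j$ costs at most $F_j$. So does any bin of segment $j$, since its items have size greater than $2^{-e_j}$.

Set aside the spare bins, the root bin of each tree segment, and the bin with content at most 1/2, if any, of each plain segment. Together they cost at most $2\sum_{j\le J}F_j$.

A remaining bin $X$ of plain segment $j$ is more than half full, and its items satisfy $1/w_i\ge2^{e_{j-1}}$. By (6),

$$f(|X|)\le2f(2^{e_{j-1}})\le4W_f(X)\le(2B+2)W_f(X).$$

Let $S$ be the set of all items sent to tree segments. Any $k$ splits at most one segment. By Lemma 3, the remaining bins of the tree segments cost at most

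$$(2B+2)W_{f_k}(S)+(d-1)f_k(|L|)$$

under $f_k$. With the packing held fixed, both the cost and this bound are linear in the cost function. Apply Property 2 with $N$ at least $|L|$ and at least every $1/w_i$. It follows that the same bound holds with $f$ in place of $f_k$.

The bins not set aside therefore cost at most $(2B+2)W_f(L)+(d-1)f(|L|)$. Property 1 completes the proof. ∎

It remains to choose the segments.

**Proof of Theorem 3.** (a) Make every segment a tree segment. Segment $j$ has parameters

$$d_j=j^2,\qquad B_j=\lceil j^2/\ln(j+2)\rceil,$$

and contains $B_j^{d_j}$ classes. Both parameters are nondecreasing in $j$.

Let $J$ be the epoch of position $n$. Since $F_j\le f(|L|)\le Z_f^*(L)$, Lemma 4 gives

$$R_n^{\mathbf H}\le J^2+2B_J+1+2J=(1+o(1))J^2 .$$

For $J\ge2$ we have $\log_2n\ge e_{J-1}\ge B_{J-1}^{d_{J-1}}$, and so $\ln\log_2n\ge(1-o(1))J^2\ln(J^2)$. Hence $J^2\le(1+o(1))\varphi(\log_2n)$.

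(b) Let $\psi(c)=\lfloor\log_2f(2^c)\rfloor$. For $a=1,\ldots,b$, let *piece* $a$ consist of the classes $(a-1)\ell\le c<a\ell$. The $a$th bit of the message is 1 if $\psi(a\ell)>\psi((a-1)\ell)$, and 0 otherwise.

Each piece with bit 1 becomes a tree segment with parameters $B$ and $d$. Each maximal run of pieces with bit 0 becomes one plain segment. Condition (6) holds because $\psi$ has the same value at both ends of such a run. Since $n<2^{b\ell}$, every item has an epoch.

Of any two adjacent segments, at least one is a tree segment. The nondecreasing sequence $\psi(e_j)$ therefore takes no value more than twice. Let $\Psi=\lfloor\log_2f(|L|)\rfloor$, and let $J$ be as in Lemma 4. For $j<J$ we have $2^{e_j}\le|L|$, so $\psi(e_j)\le\Psi$ and $F_j<2^{\psi(e_j)+1}$.

The index $J$ and the indices $j<J$ with $\psi(e_j)=\Psi$ give at most three terms $F_j$, each at most $f(|L|)$. Hence

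$$\sum_{j=1}^JF_j\le3f(|L|)+2\,(2^\Psi+2^{\Psi-1}+\cdots)\le7f(|L|).$$

Lemma 4 and Property 1 give the ratio $d+2B+15$.

(c) Repeat the construction of part (b) with $\ell=B=d=1$ and infinitely many pieces. The only new possibility is a final, infinite plain segment. For that segment, read $2^{e_j}$ as $\infty$ and $f(\infty)$ as $\lim_{q\to\infty}f(q)$. Condition (6) still holds, its spare bin is never used, and the estimates are unchanged. ∎

Combining the two bounds gives the complete trade-off.

**Corollary 2.** *As $x=(\log_2n)/(b+1)\to\infty$, uniformly in $n$ and $b$,*

$$\bar R(n,b)=(1+o(1))\frac{\ln x}{\ln\ln x}\qquad\text{and}\qquad R(n,b)=(1+o(1))\frac{\ln x}{\ln\ln x}.$$

*On any set of pairs $(n,b)$, either ratio is bounded if and only if $x$ is bounded.*

**Proof.** Theorem 1 gives the lower bounds, and Theorem 3(a) gives the upper bound for $b=0$. For $b\ge1$ we have $\ell\le2x+2$. Apply Theorem 3(b) with

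$$B=\left\lceil\frac{\ln x}{(\ln\ln x)^2}\right\rceil,\qquad d=\left\lceil\frac{\ln(2x+2)}{\ln B}\right\rceil .$$

Then $B=o(\varphi(x))$ and $d=(1+o(1))\varphi(x)$.

If $x$ is bounded and $b\ge1$, take $d=1$ and $B=\ell$. If $x$ is bounded and $b=0$, then $n$ is bounded, and packing each item alone has ratio at most $n$. ∎

## 7. EXTENSIONS AND CONCLUSIONS

The ratio in Corollary 2 grows very slowly because the items contribute equally to the cost. Anily, Bramel and Simchi-Levi also consider items with a second attribute. They show that next-fit increasing and next-fit decreasing can then be arbitrarily bad. We close with a bound for all on-line heuristics in a model of this kind.

Each item reveals, on arrival, an attribute $r_i>0$ of unrestricted magnitude. A bin $X$ costs $g(\sum_{i\in X}r_i)$, where $g$ is nondecreasing, concave and not identically zero, and $g(0)=0$. This includes the quality control example with unequal probabilities $p_i=p^{r_i}$.

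**Theorem 4.** *In this model, on lists of at most $n$ items, every randomized on-line heuristic with no information about $g$ has absolute ratio at least $\lfloor\sqrt n\rfloor/6$. A deterministic on-line heuristic that knows $n$ but not $g$ attains the ratio $3\sqrt n+1$.*

**Proof.** For the upper bound, pack each item larger than $1/\sqrt n$ alone. An optimal bin contains fewer than $\sqrt n$ such items, and each of them alone costs no more than that bin. Their total cost is at most $\sqrt n$ times the optimum. Pack the other items by first-fit. By Property 3 they use at most $2\sqrt n+1$ bins. Each of these costs at most $g(\sum_{i\in L}r_i)$, which is at most the optimum.

For the lower bound we use bisection, as in the adaptive constructions of Balogh et al. (2021). Let $K=\lfloor\sqrt n\rfloor$, and assume that $K\ge2$. Issue $N=K^2$ items of size $1/K$. After each item has been packed, *mark* it with probability $1/K$, independently of everything else.

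Item $i$ has attribute $N^{\rho_i}$, where $\rho_1=2^N$. We set $\rho_{i+1}=\rho_i-2^{N-i}$ if item $i$ is marked, and $\rho_{i+1}=\rho_i+2^{N-i}$ otherwise. All items after a marked item have smaller exponents than it does, and all items after an unmarked item have larger ones. Hence there is a $\theta>0$ such that marked items have attribute at least $\theta$ and unmarked items have attribute at most $\theta/N$. Take $g(r)=\min\{r/\theta,1\}$.

The unmarked items, packed alone, cost at most 1 in total. The marked items can be packed $K$ to a bin, and their expected number is $K$. The expected optimum is therefore at most 3.

The heuristic pays at least $U$, the number of its bins that contain a marked item. Call an item *fresh* if it is placed in a bin that has no marked item yet. Then $U$ is the number of items that are both fresh and marked. Freshness is decided before the mark is drawn, so $E[U]$ is $1/K$ times the expected number of fresh items. At most $KU$ items are not fresh, and thus

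$$E[U]\ge(K^2-K\,E[U])/K .$$

This gives $E[U]\ge K/2$. The distribution of instances does not depend on the heuristic, so its ratio is at least $K/6$ on one of them. ∎

For costs that depend on cardinality, a constant guarantee is available either by sorting the items or by knowing the cost function. We have shown that it is lost when both are given up, and that randomization and any fixed amount of extra capacity do not restore it.

Two questions remain. We have not optimized the constant 18, and the best on-line ratio with complete knowledge of $f$ is undetermined. Also, the function in Theorem 2 is built for the purpose. It would be useful to characterize the subfamilies of $\mathcal F$ on which one on-line heuristic has a uniformly bounded asymptotic ratio.
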